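# AN ELEMENTARY PROOF OF THE COST OF UNKNOWN COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cost of an unknown subspace can be found without studying the geometry of subspaces. Consider regression with Gaussian design and noise, where the target is $g(W^\top x)$, the frame $W\in\mathrm{St}(d,k)$ is unknown, and $g$ lies in the unit ball of $B^s_{2,q}(\mathbb R^k)$ with $s>k/2$. Anonymous (2026) showed that the minimax risk has order $n^{-2s/(2s+k)}+\frac mn\log(1+\frac nm)$, where $m=k(d-k)$, uniformly in $d$. We give a short, self-contained proof for every $n$ and every $d>k$. Every net and packing in it comes from one comparison of Euclidean volumes. For the lower bound, we place a Euclidean ball inside the link class and tilt one column of the frame. For the upper bound, a tangent substitution turns the links into periodic functions. Two Gaussian integrals then give the risk. The argument needs no Grassmann covering theorem, Besov entropy theorem or general minimax characterization. It also proves the accompanying local entropy bounds and extends them to all $s>0$.

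## 1 INTRODUCTION

A function of many variables may depend on only a few linear combinations of them. If these are known, a low-dimensional link is all that remains to be estimated. If they are unknown, the risk has a second term, which exceeds the parameter count by a logarithm. The main theorem of Anonymous (2026, Theorem 4), henceforth *the source paper*, determines both terms for Besov links under Gaussian design:

$$R_n^\star\asymp n^{-2s/(2s+k)}+\frac mn\log\Big(1+\frac nm\Big),\qquad m=k(d-k).\tag{1}$$

Its proof, the only one we know, rests on three substantial results: the entropy of Grassmannians (Szarek, 1998), the entropy of Besov balls on bounded domains (Edmunds & Triebel, 1996), and a minimax theorem for star-shaped classes (Prasadan & Neykov, 2025).

We prove (1) at full strength without any of them. Our only counting tool is the following fact about a ball of radius $r$ in $\mathbb R^D$:

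$$\boxed{(r/\delta)^D\ \le\ \text{size of a maximal }\delta\text{-separated subset}\ \le\ (1+2r/\delta)^D.}\tag{2}$$

Three questions explain why this is enough.

**How much geometry is needed?** The constants in (1) may depend on $k$, and

$$m/k=d-k\le dk\le(k+1)m\qquad(d>k).\tag{3}$$

We may therefore cover frames as points of $\mathbb R^{dk}$, and pack them by moving one column with $d-k$ free parameters. Since the angular resolution enters through its logarithm, it need only be correct up to a power. A crude overlap bound can then replace an exact correlation formula.

**How are links on an unbounded domain counted?** The substitution $z_i=\tan t_i$ gives an isometry from Gaussian $L_2$ onto $L_2$ of a torus. The Gaussian weight absorbs the polynomial factors from the chain rule, so smoothness survives. Truncating a Fourier series then gives the optimal order of approximation, with no localization.

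**How does counting give the risk?** A net of the whole class and a packing of a small ball turn out to have comparable log-cardinalities. Least squares on the net and testing on the packing therefore give matching bounds.

Section 3 gives the entropy bounds (Theorem 1) and Section 4 the rate (Theorem 2). These contain Theorems 3 and 4 of the source paper, respectively.

## 2 SETUP: THE RIDGE CLASS AND TWO BASIC TOOLS

Fix $k\ge1$, $s>0$ and $1\le q\le\infty$. Let $\mathcal G$ be the unit ball of real-valued functions in $B^s_{2,q}(\mathbb R^k)$. For $d>k$, put $\mathrm{St}(d,k)=\{W\in\mathbb R^{d\times k}:W^\top W=I_k\}$ and

$$\mathcal F=\{f_{W,g}:W\in\mathrm{St}(d,k),\ g\in\mathcal G\},\qquad f_{W,g}(x)=g(W^\top x).$$

We observe $n$ independent pairs $(X_i,Y_i)$ with $Y_i=f^\star(X_i)+\xi_i$. Here $X_i\sim N(0,I_d)$ and $\xi_i\sim N(0,\sigma^2)$ are independent, and $\sigma>0$. The minimax risk is

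$$R_n^\star=\inf_{\hat f}\sup_{f^\star\in\mathcal F}\mathbb E\|\hat f-f^\star\|^2 .$$

**Notation.** We write $\gamma_k$ for the standard Gaussian measure on $\mathbb R^k$ and for its density. The norm $\|\cdot\|$ is that of $L_2(\gamma_d)$ or $L_2(\gamma_k)$, while $\|\cdot\|_2$ uses Lebesgue measure. Thus

$$\|f_{W,g}\|=\|g\|\le\|g\|_2 .$$

Euclidean and Frobenius norms are written $|\cdot|$, and $B(f,\epsilon)$ is a closed $\|\cdot\|$-ball.

A set is $\delta$-separated if its distinct points are at distance at least $\delta$. We write $M(\delta,A)$ for the largest size of such a subset of $A$, and $N(\delta,A)$ for the smallest size of a $\delta$-net of $A$ with centers in $A$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(k,s,q)$, and also on $\sigma$ in risk bounds.

**The Besov norm.** Let $P_0$ be the Fourier projection onto $\{|\eta|\le1\}$, and let $P_j$, $j\ge1$, be the projection onto $\{2^{j-1}<|\eta|\le2^j\}$. We use only

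$$\|g\|_{B^s_{2,q}}\asymp\big\|(2^{js}\|P_jg\|_2)_{j\ge0}\big\|_{\ell^q},\tag{4}$$

which follows from the usual Littlewood–Paley definition by Plancherel's identity. Any equivalent norm may therefore define $\mathcal G$. Put $\ell=\lfloor s\rfloor+1$ and

$$\|u\|_{H^\ell}^2=\sum_{|\alpha|\le\ell}\|\partial^\alpha u\|_2^2\asymp\sum_{j\ge0}4^{j\ell}\|P_ju\|_2^2 .$$

The next two lemmas are standard. Appendix A proves both.

**Lemma 1 (volume).** *Let $A$ be a subset of a ball of radius $r$ in a $D$-dimensional Euclidean space. Then $N(\delta,A)\le(1+2r/\delta)^D$. If $A$ is the whole ball, then $M(\delta,A)\ge(r/\delta)^D$.*

**Lemma 2 (frequency cutoff).** *Let $R\ge1$ and $g\in\mathcal G$, and let $g_R$ be the Fourier projection of $g$ onto $\{|\eta|\le R\}$.*

*(a) $\|g\|_2\lesssim1$, $\ \|g-g_R\|_2\lesssim R^{-s}$, and $\|g_R\|_{H^\ell}\lesssim R^{\ell-s}$.*

*(b) The function $g_R$ and each of its derivatives are bounded, and $\|\nabla g_R\|_\infty\lesssim R^{1+k/2}$. If $s>k/2$, then $\|g\|_\infty\lesssim1$.*

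*(c) Every $u\in H^\ell$ satisfies $\|u\|_{B^s_{2,q}}\lesssim R^s\|u\|_2+R^{s-\ell}\|u\|_{H^\ell}$.*

## 3 ENTROPY BY EUCLIDEAN VOLUME

We show that the complexity of $\mathcal F$ at scale $\epsilon$ is governed by

$$\Phi(\epsilon)=\max\{\epsilon^{-k/s},\ m\log(1/\epsilon^2)\},\qquad0<\epsilon\le1.$$

The maximum is within a factor two of the sum, so each term may have its own packing.

### 3.1 One space of witnesses

Both packings come from the span of $R^k$ disjoint bumps of width $1/R$. A Euclidean ball of radius about $R^{-s}$ in this space lies inside $\mathcal G$.

**Proposition 1 (two packings).** *There are constants $C_0,C_1>0$ such that, for every integer $R\ge1$ and every $0<\epsilon\le R^{-s}/C_0$, the set $\mathcal F\cap B(0,\epsilon)$ contains*

*(a) an $\epsilon/2$-separated set with at least $2^{R^k}$ points;*

*(b) an $\epsilon$-separated set with at least $(R/(4C_1))^{d-k}$ points.*

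The proof is in Appendix B. Part (a) fixes the frame and packs the ball. Part (b) fixes one bump and tilts the last column of the frame. Once the tilt exceeds a constant multiple of $1/R$, the two supports overlap little.

### 3.2 Links on a torus

**Proposition 2 (link approximation and entropy).** *For every $R\ge1$ there is a subspace $V_R\subset L_2(\gamma_k)$ such that*

$$\dim V_R\le(3R)^k,\qquad\sup_{g\in\mathcal G}\operatorname{dist}(g,V_R)\lesssim R^{-s}.\tag{5}$$

*Consequently, $\log N(\epsilon,\mathcal G)\lesssim\epsilon^{-k/s}$ for all $\epsilon>0$.*

Appendix C obtains $V_R$ from trigonometric polynomials by the tangent substitution. Lemma 1 then refines a $2\epsilon$-net into an $\epsilon$-net at a cost of $O(\epsilon^{-k/s})$ in log-cardinality. These costs form a geometric series.

### 3.3 Matching entropy bounds

**Theorem 1 (global cover and local packing; dimension-uniform).** *Let $s>0$ and $1\le q\le\infty$. There are $\epsilon_0\in(0,\frac12]$ and $c,C>0$, depending only on $(k,s,q)$, such that for all $d>k$ and $0<\epsilon\le\epsilon_0$,*

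$$\log N(\epsilon,\mathcal F)\le C\,\Phi(\epsilon),\tag{6}$$

$$\log M\big(\epsilon/2,\ \mathcal F\cap B(0,\epsilon)\big)\ge c\,\Phi(\epsilon).\tag{7}$$

*Hence, for each fixed $\kappa\ge2$ and with constants depending also on $\kappa$,*

$$H_{\rm loc}(\epsilon):=\sup_{f\in\mathcal F}\log M\big(\epsilon/\kappa,\ \mathcal F\cap B(f,\epsilon)\big)\asymp\epsilon^{-k/s}+m\log(1/\epsilon).$$

For (6), Appendix D pairs a net of links with a Euclidean net of frames. It compares nearby frames through the Lipschitz function $g_R$, so $g$ itself need not be continuous. For (7), it takes the larger packing in Proposition 1.

## 4 FROM ENTROPY TO THE MINIMAX RATE

Assume now that $s>k/2$. This assumption is used only to obtain, from Lemma 2(b), a constant $L$ with $\|f\|_\infty\le L$ for all $f\in\mathcal F$.

**Lemma 3 (risk from nets and packings).** *There are $b,b'>0$, depending only on $(L,\sigma)$, such that for all $\epsilon>0$,*

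$$R_n^\star\le\frac1b\Big(\frac{\epsilon^2}{4\sigma^2}+\frac{\log N(\epsilon,\mathcal F)}n\Big),\tag{8}$$

$$R_n^\star\ge\frac{\epsilon^2}{16}\bigg(1-\sqrt{\frac{\exp(b'n\epsilon^2)}{M(\epsilon/2,\mathcal F\cap B(0,\epsilon))}}\ \bigg).\tag{9}$$

Each inequality follows from one Gaussian integral (Appendix E). By Theorem 1, both lead to the scale at which $n\epsilon^2=\Phi(\epsilon)$.

**Theorem 2 (minimax rate; dimension-uniform).** *Let $s>k/2$ and $1\le q\le\infty$. Let $\omega$ be the Lambert function, defined for $x>0$ by $\omega(x)e^{\omega(x)}=x$. For every $n\ge1$ and every $d>k$,*

$$R_n^\star\ \asymp\ \Big[n^{-\frac{2s}{2s+k}}+\frac mn\,\omega\Big(\frac nm\Big)\Big]\wedge1\ \asymp\ n^{-\frac{2s}{2s+k}}+\frac mn\log\Big(1+\frac nm\Big),\tag{10}$$

*with constants depending only on $(k,s,q,\sigma)$.*

The proof is in Appendix E. The rate is attained by least squares on a finite net, or by the zero estimator when the rate is bounded below by a fixed constant.

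## 5 RELATED WORK AND DISCUSSION

The rate and, for $s>k/2$, the entropy bounds are due to Anonymous (2026). Our contribution is a shorter route to them, assembled from devices that have precedents. Table 1 compares the two proofs.

**Ridge and multi-index classes: the closest prior work.** From the source paper we keep the central idea that narrow witnesses preserve the logarithm inside a small ball. We also keep its pairing of link and frame nets, its use of disjoint bumps, and its Lambert-function solution of the balance equation.

Mayer et al. (2015) already combine a product cover with separate link and direction packings, for global $L_\infty$ entropy when $k=1$. Nearly orthogonal rotated bumps appear in the pointwise lower bounds of Lepski & Serdyukova (2014) and Serdyukova (2026). The latter bounds their overlap through a joint density, as we do in (12), using a one-parameter family of rotations in fixed dimension. We apply this estimate to a $(d-k)$-parameter family and to integrated loss. Gaïffas & Lecué (2007) treat the single-index rate in fixed dimension, and Baraud & Birgé (2014) give upper bounds that separate link and direction costs.

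**Approximation with a Gaussian weight.** Transferring weighted approximation to a torus is a known technique in numerical analysis (Nasdala & Potts, 2018). Closest to Appendix C is Suzuki et al. (2024), who use a cotangent substitution to carry weighted Sobolev functions to periodic ones. The resulting basis is a weighted relative of the Malmquist–Takenaka system (see Iserles & Webb, 2019). Deriving entropy from finite-dimensional approximation goes back at least to Lorentz (1966).

**Entropy and risk.** Matching a global cover with a local packing is classical (Yang & Barron, 1999). The proof of (8) is the exponential-moment argument of Barron & Cover (1991) and Zhang (2006). The proof of (9) is a standard $\chi^2$ testing argument (see Tsybakov, 2009, Chapter 2).

**Limitations.** As in the source paper, the constants depend on $k$ and the estimator is not computationally efficient. We do not recover that paper's exact witness correlations. Its finite-resolution results on anisotropic frames concern a different class, play no part in the rate, and are not treated here.

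**Perspective.** The logarithmic cost is already present when the link and all but one column of the frame are known. It arises because a thin slab can be tilted into many positions that barely overlap.

## APPENDIX ROADMAP

Appendix A proves the two basic lemmas. Appendices B and C prove the packing and link estimates, and Appendix D assembles Theorem 1. Appendix E proves Theorem 2. No cited result is used in any proof.

Table 1: **The two proofs, step by step.**

| Step | Source paper (Appendices D–H) | This paper |
|---|---|---|
| Link packing | Varshamov–Gilbert code; modulus-of-smoothness characterization | Lemma 1 in a space of bumps |
| Direction packing | Second witness family; principal-angle correlation law; Szarek's theorem | One bump from the same space; density bound; Lemma 1 |
| Combining the packings | Product family with balanced coefficients | Take the larger |
| Link cover | Edmunds–Triebel theorem; multiplier theorem; partition of unity with error budgets | Tangent substitution; Parseval; Lemma 1 |
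| Frame cover | Szarek's theorem; Procrustes alignment; Hölder embedding | Frequency cutoff; Lemma 1 |
| Risk | Prasadan–Neykov theorem; closedness of the class; separate Fano argument for saturation | Two Gaussian integrals |

## A BASIC TOOLS (LEMMAS 1 AND 2)

*Proof of Lemma 1.* The open balls of radius $\delta/2$ around a $\delta$-separated subset of $A$ are disjoint and lie in a ball of radius $r+\delta/2$. Such a subset therefore has at most $(1+2r/\delta)^D$ points. A maximal one is a $\delta$-net of $A$. If $A$ is the whole ball, comparing volumes shows that this net has at least $(r/\delta)^D$ points. □

*Proof of Lemma 2.* (a) By (4), $\|P_jg\|_2\lesssim2^{-js}$. Summing over all $j$ bounds $\|g\|_2$, and summing over $2^j>R$ bounds $\|g-g_R\|_2$. Since $\ell>s$,

$$\|g_R\|_{H^\ell}\lesssim\sum_{2^j<2R}2^{j(\ell-s)}\lesssim R^{\ell-s}.$$

(b) Suppose the Fourier transform of $u\in L_2$ is supported in $\{|\eta|\le R\}$. Fourier inversion and Cauchy–Schwarz give $\|\partial^\alpha u\|_\infty\lesssim R^{|\alpha|+k/2}\|u\|_2$ for every $\alpha$. Taking $u=g_R$ proves the claims about $g_R$. Taking $u=P_jg$, with $2^j$ in place of $R$, gives $\|g\|_\infty\lesssim\sum_j2^{j(k/2-s)}$. This series converges when $s>k/2$.

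(c) Bound the $\ell^q$ norm in (4) by the sum of its terms. Use $\|P_ju\|_2\le\|u\|_2$ when $2^j\le R$, and $\|P_ju\|_2\lesssim2^{-j\ell}\|u\|_{H^\ell}$ otherwise. The two geometric sums give the two terms. □

## B THE TWO PACKINGS (PROPOSITION 1)

**Step 1 (a Euclidean ball of links).** Fix a nonzero $\psi\in C_c^\infty((0,1)^k)$. The functions $\psi(Rz-j)$, $j\in\{0,\dots,R-1\}^k$, have disjoint supports in the unit cube. They span a space $E_R$ of dimension $R^k$. For $u=\sum_ja_j\psi(R\,\cdot-j)$,

$$\|\partial^\alpha u\|_2^2=R^{2|\alpha|-k}\|\partial^\alpha\psi\|_2^2\sum_ja_j^2,$$

so $\|u\|_{H^\ell}\lesssim R^\ell\|u\|_2$. Also $\|u\|_2\lesssim\|u\|$, because $\gamma_k$ is bounded below on the cube. Lemma 2(c) now gives a constant $C_0$ with

$$\|u\|_{B^s_{2,q}}\le C_0R^s\|u\|\qquad(u\in E_R).\tag{11}$$

Since $\epsilon\le R^{-s}/C_0$, the ball $\{u\in E_R:\|u\|\le\epsilon\}$ lies in $\mathcal G$.

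**Step 2 (varying the link).** By Lemma 1, this ball has an $\epsilon/2$-separated subset of size at least $2^{R^k}$. For any fixed $W$, the linear isometry $u\mapsto f_{W,u}$ carries it into $\mathcal F\cap B(0,\epsilon)$. This proves (a).

**Step 3 (tilting one column).** Let $g$ be the positive multiple of $\psi(R\,\cdot)$ with $\|g\|=\epsilon$. It lies in $\mathcal G$ by Step 1 and is supported in $[0,1/R]^k$. Scaling gives $\|g\|_\infty^2\lesssim R^k\|g\|_2^2$, so $\|g\|_\infty^2\le C_1R^k\epsilon^2$ for a constant $C_1$.

For $v\in\mathbb R^{d-k}$ with $|v|\le\frac12$, set

$$\theta_v=\big(0_{k-1},\sqrt{1-|v|^2},\,v\big)\in\mathbb R^d,\qquad W_v=[e_1,\dots,e_{k-1},\theta_v],\qquad f_v=f_{W_v,g}.$$

Then $W_v\in\mathrm{St}(d,k)$ and $\|f_v\|=\epsilon$.

Let $v\ne v'$ and $X\sim N(0,I_d)$. The Gaussian vector $Z=(W_v^\top X,\theta_{v'}^\top X)\in\mathbb R^{k+1}$ has covariance determinant

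$$1-(\theta_v^\top\theta_{v'})^2=\tfrac14|\theta_v-\theta_{v'}|^2\,|\theta_v+\theta_{v'}|^2\ge\tfrac34|v-v'|^2,$$

because the $k$th coordinate of $\theta_v+\theta_{v'}$ is at least $\sqrt3$. The density of $Z$ is therefore at most $1/|v-v'|$. The product $f_v(X)f_{v'}(X)$ vanishes unless $Z\in[0,1/R]^{k+1}$. Hence

$$|\langle f_v,f_{v'}\rangle|\le\|g\|_\infty^2\,\frac{R^{-k-1}}{|v-v'|}\le\frac{C_1\epsilon^2}{R\,|v-v'|}.\tag{12}$$

If $|v-v'|\ge2C_1/R$, it follows that $\|f_v-f_{v'}\|^2=2\epsilon^2-2\langle f_v,f_{v'}\rangle\ge\epsilon^2$. By Lemma 1, the ball $\{|v|\le\frac12\}$ contains at least $(R/(4C_1))^{d-k}$ points with this separation. This proves (b). □

## C LINK ENTROPY (PROPOSITION 2)

**Step 1 (an isometry).** For $t\in Q=(-\pi/2,\pi/2)^k$, put $z=(\tan t_1,\dots,\tan t_k)$ and define

$$(Tu)(t)=w(z)u(z),\qquad w(z)^2=\gamma_k(z)\prod_{i=1}^k(1+z_i^2).$$

Since $dz=\prod_i(1+z_i^2)\,dt$, the map $T$ is an isometry of $L_2(\gamma_k)$ onto $L_2(Q)$. We have $\partial_{t_i}=(1+z_i^2)\partial_{z_i}$ and $\partial_{z_i}\log w=z_i/(1+z_i^2)-z_i/2$. Thus, for smooth $u$,

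$$\partial_{t_i}Tu=TD_iu,\qquad D_i=(1+z_i^2)\,\partial_{z_i}+\tfrac12(z_i-z_i^3).\tag{13}$$

All we need from this formula is that $D_i$ is a first-order operator with polynomial coefficients.

**Step 2 (Fourier truncation).** Let $g\in\mathcal G$ and $u=g_R$. By (13), each derivative of $Tu$, including $Tu$ itself, is a finite sum of terms $w(z)p(z)\partial^\alpha u(z)$ with $p$ a polynomial. These terms tend to zero as $t\to\partial Q$, since $w$ has Gaussian decay and $\partial^\alpha u$ is bounded by Lemma 2(b). So $Tu$ extends to a smooth function that is $\pi$-periodic in each variable.

For each polynomial $p$, the function $p^2\gamma_k$ is bounded. Together with Lemma 2(a), this gives

$$\|\partial_{t_i}^\ell Tu\|_{L_2(Q)}=\|D_i^\ell u\|\lesssim\|u\|_{H^\ell}\lesssim R^{\ell-s}.$$

Let $\mathcal T_R$ be the space of real trigonometric polynomials with frequencies $2\nu$, where $\nu\in\mathbb Z^k$ and $\max_i|\nu_i|\le R$. Its dimension is $(2\lfloor R\rfloor+1)^k\le(3R)^k$. Every omitted frequency has $|\nu_i|>R$ for some $i$, so Parseval's identity gives

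$$\operatorname{dist}(Tu,\mathcal T_R)^2\le R^{-2\ell}\sum_{i=1}^k\|\partial_{t_i}^\ell Tu\|_{L_2(Q)}^2\lesssim R^{-2s}.$$

Since $\|g-u\|\le\|g-g_R\|_2\lesssim R^{-s}$, the space $V_R=T^{-1}\mathcal T_R$ satisfies (5).

**Step 3 (halving the radius).** Choose a constant $K\ge\operatorname{diam}\mathcal G$ such that the distances in (5) are at most $KR^{-s}/3$. For $\epsilon\ge K$ we have $N(\epsilon,\mathcal G)=1$.

For $\epsilon<K$, take $R=(K/\epsilon)^{1/s}$ and let $\Pi$ be the orthogonal projection onto $V_R$. Then

$$\|g-g'\|\le\|\Pi g-\Pi g'\|+2\epsilon/3\qquad(g,g'\in\mathcal G).\tag{14}$$

Let $A$ be the intersection of $\mathcal G$ with a ball of radius $2\epsilon$. Its image $\Pi A$ lies in a ball of radius $2\epsilon$ in $V_R$. By Lemma 1, $\Pi A$ has an $\epsilon/3$-net with at most $13^{\dim V_R}$ points. Choose one preimage in $A$ for each of them. By (14), these preimages form an $\epsilon$-net of $A$.

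Doing this for every ball of a smallest $2\epsilon$-cover of $\mathcal G$ gives

$$\log N(\epsilon,\mathcal G)\le\log N(2\epsilon,\mathcal G)+3^k(K/\epsilon)^{k/s}\log13 .$$

Iterating until the radius is at least $K$ yields $\log N(\epsilon,\mathcal G)\lesssim\sum_{j\ge0}(2^j\epsilon)^{-k/s}\lesssim\epsilon^{-k/s}$. □

## D ENTROPY BOUNDS (THEOREM 1)

**Upper bound (6).** Let $\epsilon\le\frac12$, $R=\epsilon^{-1/s}$ and $\delta=\epsilon R^{-1-k/2}$. Since $\mathbb E|(W-W')^\top X|^2=|W-W'|^2$, Lemma 2 shows that for $g\in\mathcal G$ and frames with $|W-W'|\le\delta$,

$$\|f_{W,g}-f_{W',g}\|\le2\|g-g_R\|+\|\nabla g_R\|_\infty\,|W-W'|\lesssim\epsilon .$$

Also $\|f_{W',g}-f_{W',g'}\|=\|g-g'\|$. Pairing a $\delta$-net of $\mathrm{St}(d,k)$ with an $\epsilon$-net of $\mathcal G$ therefore gives a $C_2\epsilon$-net of $\mathcal F$, for a constant $C_2\ge1$.

The frames lie in a ball of radius $\sqrt k$ in $\mathbb R^{dk}$, and $\delta$ is a fixed power of $\epsilon$. By Proposition 2, Lemma 1 and (3),

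$$\log N(C_2\epsilon,\mathcal F)\le\log N(\epsilon,\mathcal G)+dk\log(1+2\sqrt k/\delta)\lesssim\Phi(\epsilon).$$

Replace $\epsilon$ by $\epsilon/C_2$. Since $\Phi(\epsilon/C_2)\lesssim\Phi(\epsilon)$ for $\epsilon\le\frac12$, this proves (6).

**Lower bound (7).** Take $R=\lfloor(C_0\epsilon)^{-1/s}\rfloor$. Choose $\epsilon_0\le\frac12$ so that $R\ge1$ and $R/(4C_1)\ge\epsilon^{-1/(2s)}$ whenever $\epsilon\le\epsilon_0$. This choice does not involve $d$. Then $R\gtrsim\epsilon^{-1/s}$, and Proposition 1 gives

$$\log M\big(\epsilon/2,\mathcal F\cap B(0,\epsilon)\big)\ge\max\Big\{R^k\log2,\ \frac{m}{2ks}\log\frac1\epsilon\Big\}\gtrsim\Phi(\epsilon).$$

**Local entropy.** Taking $f=0$ and using (7) bounds $H_{\rm loc}$ from below. A ball of radius $\epsilon/(3\kappa)$ contains at most one point of an $\epsilon/\kappa$-separated set. Hence $H_{\rm loc}(\epsilon)\le\log N(\epsilon/(3\kappa),\mathcal F)$, and (6) gives the matching upper bound. □

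## E MINIMAX RATE (LEMMA 3 AND THEOREM 2)

*Proof of Lemma 3.* A convex function lies below its chords. So there are $b,b'>0$, depending only on $(L,\sigma)$, such that

$$e^{-y/(8\sigma^2)}\le1-by,\qquad e^{y/\sigma^2}\le1+b'y\qquad(0\le y\le4L^2).\tag{15}$$

**Least squares (8).** Let $\mathcal N\subset\mathcal F$ be a smallest $\epsilon$-net. Let $\hat f$ minimize $\sum_i(Y_i-f(X_i))^2$ over $\mathcal N$, with ties broken in a fixed order. Equivalently, $\hat f$ minimizes

$$S_f=\frac1{4\sigma^2}\sum_{i=1}^n\big[h_f(X_i)^2-2\xi_ih_f(X_i)\big],\qquad h_f=f-f^\star .$$

Integrating out the noise and applying (15), we get for each $f\in\mathcal N$

$$\mathbb E e^{-S_f}=\Big(\mathbb E e^{-h_f(X)^2/(8\sigma^2)}\Big)^n\le e^{-bn\|h_f\|^2}.$$

Consequently,

$$\mathbb E\exp\big(bn\|h_{\hat f}\|^2-S_{\hat f}\big)\le\sum_{f\in\mathcal N}\mathbb E\exp\big(bn\|h_f\|^2-S_f\big)\le N(\epsilon,\mathcal F).$$

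Jensen's inequality gives $bn\,\mathbb E\|\hat f-f^\star\|^2\le\log N(\epsilon,\mathcal F)+\mathbb ES_{\hat f}$. Finally, $\mathbb ES_{\hat f}\le\min_{f\in\mathcal N}\mathbb ES_f\le n\epsilon^2/(4\sigma^2)$. This proves (8).

**Testing (9).** Let $f_1,\dots,f_M$ be a largest $\epsilon/2$-separated subset of $\mathcal F\cap B(0,\epsilon)$. Write $\mathbb P_j$ for the law of the data under $f_j$, and $\mathbb P_0$ for their law under the zero function. Integrating out the responses and applying (15) gives

$$\mathbb E_0\Big(\frac{d\mathbb P_j}{d\mathbb P_0}\Big)^2=\Big(\mathbb E e^{f_j(X)^2/\sigma^2}\Big)^n\le e^{b'n\epsilon^2}.$$

For any estimator $\hat f$, the events $A_j=\{\|\hat f-f_j\|<\epsilon/4\}$ are disjoint. Hence $\mathbb P_0(A_j)\le1/M$ for some $j$. For that $j$, Cauchy–Schwarz gives $\mathbb P_j(A_j)\le(e^{b'n\epsilon^2}/M)^{1/2}$. Outside $A_j$, the loss at $f_j$ is at least $\epsilon^2/16$. This proves (9). □

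*Proof of Theorem 2.*

**The critical scale.** Set

$$\epsilon_n^2=\max\Big\{n^{-2s/(2s+k)},\ \frac mn\,\omega\Big(\frac nm\Big)\Big\}.$$

The second entry equals $e^{-\omega(n/m)}$, so $\epsilon_n\le1$. The two entries are the values of $\epsilon^2$ that solve $n\epsilon^2=\epsilon^{-k/s}$ and $n\epsilon^2=m\log(1/\epsilon^2)$, respectively. Both right sides decrease in $\epsilon$, so $n\epsilon_n^2=\Phi(\epsilon_n)$.

**Upper bound.** If $\epsilon_n\le\epsilon_0$, then (6) and (8) at $\epsilon=\epsilon_n$ give $R_n^\star\lesssim\epsilon_n^2$. Otherwise the zero estimator has risk at most $L^2\le(L/\epsilon_0)^2\epsilon_n^2$.

**Lower bound.** With $c$ as in (7), put $a=\min\{\epsilon_0,\sqrt{c/(2b')}\}$ and $\epsilon=a\epsilon_n\le\epsilon_0$. Since $\Phi$ is decreasing,

$$b'n\epsilon^2=b'a^2\Phi(\epsilon_n)\le\tfrac c2\Phi(\epsilon).$$

By (7) and $\Phi\ge1$, the square root in (9) is at most $e^{-c/4}$. Thus, for all $n$ and $d$,

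$$R_n^\star\ge\tfrac1{16}a^2(1-e^{-c/4})\,\epsilon_n^2 .$$

**The two forms of the rate.** We have shown that $R_n^\star\asymp\epsilon_n^2$. Since $\epsilon_n\le1$, the middle expression in (10) lies between $\epsilon_n^2$ and $2\epsilon_n^2$. For $y\ge0$ we have $e^y\le1+ye^y\le e^{2y}$. Taking $y=\omega(x)$ gives $\omega(x)\le\log(1+x)\le2\omega(x)$. The last expression in (10) therefore lies between $\epsilon_n^2$ and $3\epsilon_n^2$. □
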